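\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\A}{{\mathcal{A}}}
\newcommand{\CC}{{\mathcal{C}}}
\newcommand{\RR}{{\mathcal{R}}}
\newcommand{\SSS}{{\mathcal{S}}}
\newcommand{\U}{{\mathcal{U}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Bf}{{\mathfrak{B}}}
\newcommand{\qed}{\hspace*{\fill}$\square$}

\begin{document}

\title{A Short Proof of Forney's Factorization and Controllability Theorem for Tail-Biting Trellises via Splicing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Forney proved that the behavior of a reduced linear or finite abelian group tail-biting trellis realization factors uniquely into controller granules, and that such a realization is controllable exactly when its top granule vanishes. Both assertions are derived here from a one-line formula for the syndrome of a configuration spliced together from trajectories. The proof counts nothing, so it applies to modules over any ring, with no finiteness assumption. For reduced realizations it also identifies the top granule with the cokernel of the syndrome former.
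\end{abstract}

\section{Introduction}

A tail-biting trellis describes a code by closed paths on a circular time axis. Its structure theory rests on decomposing these paths into pieces of shortest possible span.

Koetter and Vardy \cite{KV02, KV03} showed that a reduced linear trellis is a product of elementary trellises. Conti and Boston \cite{CB14} refined this to a canonical decomposition of the behavior of a linear trellis into quotients of span subcodes. Forney and Gluesing-Luerssen \cite{FGL12} characterized the controllable reduced linear trellises, using duality and the Koetter-Vardy theorem.

Forney \cite{F15} then combined unique factorization and controllability in one theorem, valid for reduced realizations over fields and over finite abelian groups. His is the only proof of the whole theorem that we know. It uses three lemmas, on the cosets of the controllable subbehavior, on a ``first-state chain,'' and on numbers of transitions. It concludes by squeezing the size of the controllable subbehavior between two equal bounds.

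We give a simpler proof, which needs neither these lemmas nor the bounds. Its one tool is the \emph{splice}: given $n$ trajectories, follow the $t$th of them at time $t$. Controllability and unique factorization each follow in a few lines, independently of each other.

Section \ref{GD} recalls the definitions needed to state the theorem. Section \ref{CUF} proves it, using no algebra beyond the first isomorphism theorem. A closing remark, not used in the proof, shows how the counting argument of \cite{F15} can be shortened as well.

The definitions and the theorem are those of \cite{F15}; granules go back to Forney and Trott \cite{FT93} and, for tail-biting trellises, to \cite{CB14}. Joining two paths at a common state is a standard device. Our recollection, which we have not checked, is that the proof in \cite{CB14} also argues with paths to the zero state, so we claim no priority for the idea behind our independence lemma in the linear case.

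\subsection{Preliminaries}

Time indices lie in $\Z_n$, where $n \ge 1$. A \emph{realization} $\RR$ consists of symbol alphabets $\A_t$ and state spaces $\SSS_t$, all modules over one ring, together with submodules $\CC_t \subseteq \SSS_t \times \A_t \times \SSS_{t+1}$, called constraint codes. The elements of $\CC_t$ are the \emph{branches} at time $t$. The two cases treated in \cite{F15} are the \emph{linear case} (finite-dimensional vector spaces) and the \emph{group case} (finite abelian groups).

Put $\U = \prod_t \CC_t$ and $\SSS = \prod_t \SSS_t$. The \emph{syndrome former} $\partial : \U \to \SSS$ records how the branches of a \emph{configuration} $u \in \U$ fail to meet:
$$(\partial u)_t = (\mbox{initial state of } u_t) - (\mbox{final state of } u_{t-1}).$$
The realization is \emph{controllable} if $\partial$ is onto. Its \emph{behavior} is $\Bf = \ker \partial$, whose elements are \emph{trajectories}. We write the branch of a trajectory $x$ at time $t$ as
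$$b_t(x) = (s_t(x), a_t(x), s_{t+1}(x)).$$
The realization is \emph{reduced} if all the maps $s_t : \Bf \to \SSS_t$ and $b_t : \Bf \to \CC_t$ are onto.

\section{Granule decomposition}\label{GD}

\subsection{Subbehaviors}\label{SUB}

For $j \in \Z_n$ and $0 \le \ell \le n-1$, the \emph{subbehavior} $\Bf^{j,\ell}$ of \emph{level} $\ell$ consists of the trajectories $x$ such that
\begin{align*}
a_t(x) &= 0 \quad \mbox{for } t \notin \{j, \ldots, j+\ell\}, \\
s_t(x) &= 0 \quad \mbox{for } t \notin \{j+1, \ldots, j+\ell\}.
\end{align*}
(This is $\Bf^{[j,j+\ell]}$ in \cite{F15}; the second set is empty if $\ell = 0$.) For $\ell < 0$ we set $\Bf^{j,\ell} = \{0\}$.

The subbehaviors of level $n-1$ will be abbreviated as
$$K_t = \Bf^{t,n-1} = \{x \in \Bf \mid s_t(x) = 0\}.$$
Their sum $\Bf^c = \sum_t K_t$ is the \emph{controllable subbehavior}. The \emph{controllable subrealization} $\RR^c$ has symbol alphabets $\A_t$, state spaces $s_t(\Bf^c)$ and constraint codes $b_t(\Bf^c)$.

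The behavior of $\RR^c$ is $\Bf^c$. Indeed, it lies between $\Bf^c$ and $\Bf$; and if $x$ belongs to it, then $s_0(x) = s_0(y)$ for some $y \in \Bf^c$, so $x \in y + K_0 \subseteq \Bf^c$. Hence $\RR^c$ is reduced. It has the same subbehaviors $\Bf^{j,\ell}$ as $\RR$, because $\Bf^{j,\ell} \subseteq K_j \subseteq \Bf^c$.

\subsection{Granules}

The \emph{granules} of level $\ell$, $0 \le \ell \le n-1$, and the \emph{top granule} are, respectively,
$$\Gamma^{j,\ell} = \frac{\Bf^{j,\ell}}{\Bf^{j,\ell-1} + \Bf^{j+1,\ell-1}}, \qquad \Gamma_\RR = \frac{\Bf}{\Bf^c}.$$
In the group case we write
$$P^c = \prod_{\ell=0}^{n-1} \prod_{j \in \Z_n} |\Gamma^{j,\ell}|, \qquad P = |\Gamma_\RR| \, P^c.$$

\subsection{Unique factorization}\label{UF}

Let $\Bf_\ell = \sum_j \Bf^{j,\ell}$. Then
$$\{0\} = \Bf_{-1} \subseteq \Bf_0 \subseteq \cdots \subseteq \Bf_{n-1} = \Bf^c \subseteq \Bf,$$
and for $0 \le \ell \le n-1$ addition induces a surjection
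$$\sigma_\ell : \bigoplus_{j \in \Z_n} \Gamma^{j,\ell} \to \Bf_\ell / \Bf_{\ell-1}.$$
\emph{Unique factorization} holds for $\Bf^c$ if every $\sigma_\ell$ is an isomorphism. It then holds for $\Bf$ as well, since the one remaining factor $\Bf/\Bf^c$ of the chain is $\Gamma_\RR$ by definition.

The other forms of this property follow at once. Fix coset representatives for each granule. The class of $x \in \Bf$ modulo $\Bf^c$ determines a top representative. After subtracting it, the class of the remainder modulo $\Bf_{n-2}$ determines, through $\sigma_{n-1}$, the representatives of level $n-1$; and so on downward. Thus $x$ is in exactly one way a sum of one representative from each granule.

Likewise, multiplying sizes along the chain gives $|\Bf^c| = P^c$ and $|\Bf| = P$ in the group case. In the linear case, dimensions add in the same way.

\section{Controllability and unique factorization}\label{CUF}

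\subsection{Splicing}

The \emph{splice} of $n$ trajectories $w = (w_0, \ldots, w_{n-1}) \in \Bf^n$ is the configuration
$$[w] = (b_0(w_0), b_1(w_1), \ldots, b_{n-1}(w_{n-1})) \in \U.$$
Its branch at time $t$ starts in $s_t(w_t)$, and the preceding branch ends in $s_t(w_{t-1})$. Therefore
\begin{equation}\label{splice}
(\partial [w])_t = s_t(w_t - w_{t-1}), \qquad t \in \Z_n.
\end{equation}
In particular, $[w]$ is a trajectory whenever $w_t - w_{t-1} \in K_t$ for all $t$.

\subsection{Controllability}

We first use (\ref{splice}) to find the image of $\partial$.

\vspace{1ex}
\noindent
\textbf{Lemma} (\textbf{cokernel}). If $\RR$ is reduced, then $\SSS/\partial\U \cong \Gamma_\RR$.

\vspace{1ex}
\noindent
\textit{Proof}. Consider the two homomorphisms
\begin{align*}
\varphi &: \Bf^n \to \SSS, & \varphi(y) &= (s_0(y_0), \ldots, s_{n-1}(y_{n-1})), \\
\psi &: \Bf^n \to \Bf, & \psi(y) &= y_0 + \cdots + y_{n-1}.
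\end{align*}
Both are onto, the first because $\RR$ is reduced. The kernel of $\varphi$ is $K = \prod_t K_t$, and $\psi(K) = \Bf^c$.

The kernel $Z$ of $\psi$ is the set of cyclic difference sequences $(w_t - w_{t-1})_{t \in \Z_n}$ with $w \in \Bf^n$; given $y \in Z$, take $w_t = y_0 + \cdots + y_t$. Since $\RR$ is reduced, every configuration is a splice, so (\ref{splice}) gives $\varphi(Z) = \partial\U$. Hence $\varphi$ and $\psi$ induce isomorphisms
$$\SSS/\partial\U \;\cong\; \Bf^n/(K + Z) \;\cong\; \Bf/\Bf^c,$$
as claimed. \qed

\subsection{Independence of granules}

We next use (\ref{splice}) to split a trajectory into two shorter ones.

\vspace{1ex}
\noindent
\textbf{Lemma} (\textbf{independence}). For any realization and any $\ell$ with $0 \le \ell \le n-1$, the map $\sigma_\ell$ is one-to-one.

\vspace{1ex}
\noindent
\textit{Proof}. For $\ell = 0$ this is clear, since an element of $\Bf^{j,0}$ can be nonzero only in its symbol at time $j$. Let $\ell \ge 1$, and suppose that $\sum_j x_j \in \Bf_{\ell-1}$ with $x_j \in \Bf^{j,\ell}$. By rotating the time axis, it is enough to show that $x = x_0$ lies in $\Bf^{0,\ell-1} + \Bf^{1,\ell-1}$.

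As $1 \le \ell < n$, no circular interval of at most $\ell$ indices contains $\{1, \ldots, \ell\}$ except this interval itself. Thus each $\Bf^{j,m}$ with $m \le \ell$ and $(j,m) \neq (0,\ell)$ lies in one of $K_1, \ldots, K_\ell$. By hypothesis $x$ is a sum of elements of these subbehaviors, so
$$x = y_1 + \cdots + y_\ell, \qquad y_t \in K_t.$$
Now drop the summands one at a time. That is, put
$$w_t = \sum_{t < i \le \ell} y_i, \qquad 0 \le t \le n-1,$$
so that $w_0 = x$ and $w_\ell = \cdots = w_{n-1} = 0$. The cyclic difference $w_t - w_{t-1}$ is $x$ for $t = 0$, is $-y_t$ for $1 \le t \le \ell$, and is zero otherwise. In every case it lies in $K_t$. By (\ref{splice}), $z = [w]$ is a trajectory.

The branches of $z$ at times $\ell, \ldots, n-1$ are zero, so $z \in \Bf^{0,\ell-1}$. The trajectory $x - z \in \Bf^{0,\ell}$ has a zero branch at time $0$, so $x - z \in \Bf^{1,\ell-1}$. \qed

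\subsection{Forney's theorem}

\noindent
\textbf{Theorem} (\textbf{controllability and unique factorization}). Let $\RR$ be a tail-biting trellis realization by modules over a ring; in particular, $\RR$ may be a linear or group realization. Then:

\vspace{1ex}
(a) The subrealization $\RR^c$ is controllable.

(b) $\Bf^c$ has unique factorization; in the group case, $|\Bf^c| = P^c$.

(c) If $\RR$ is reduced, then it is controllable exactly when $\Gamma_\RR$ is trivial, that is, when $\Bf = \Bf^c$.

(d) $\Bf$ has unique factorization; in the group case, $|\Bf| = P$.

\vspace{1ex}
\noindent
\textit{Proof}. By the independence lemma, the surjections $\sigma_\ell$ of Section \ref{UF} are isomorphisms, which is (b) and (d). The cokernel lemma gives (c). By Section \ref{SUB}, $\RR^c$ is reduced, and its behavior and its controllable subbehavior both equal $\Bf^c$. So (a) is (c) applied to $\RR^c$. \qed

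\vspace{1ex}
The following example shows what the splice contributes.

\vspace{1ex}
\noindent
\textbf{Example} (Even-weight state sequences). Let $n = 3$, with binary state spaces and trivial symbol alphabets, and write trajectories as state sequences. If $\{000, 011, 101, 110\}$ were a behavior, it would have three granules of size 2, and the relation $011 = 101 + 110$ would violate unique factorization. But take $x = 011$, $y_1 = 101$ and $y_2 = 110$ in the independence lemma. The splice of $(011, 110, 000)$ has branches $0 \to 1$, $1 \to 0$, $0 \to 0$. So any behavior that contains $101$ and $110$ also contains $010$, and $x$ splits as $010 + 001$. \qed

\subsection{A remark on the counting proof}

The three lemmas of \cite{F15} serve there to establish that, for a reduced linear or group realization,
\begin{equation}\label{count}
P^c = |\U|/|\SSS|.
\end{equation}
(In the linear case, read $|V|$ as $2^{\dim V}$ throughout this remark.) This identity also has a direct derivation. As in \cite[Section 4.1]{CB14}, we compute granule sizes from subbehavior sizes.

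Let $\beta_\ell = \prod_j |\Bf^{j,\ell}|$, so that $\beta_{-1} = \beta_{-2} = 1$. Comparing supports gives $\Bf^{j,\ell-1} \cap \Bf^{j+1,\ell-1} = \Bf^{j+1,\ell-2}$ for $0 \le \ell \le n-1$. Since $|G + H| = |G|\,|H|/|G \cap H|$, the product $P^c$ telescopes:
$$P^c = \prod_{\ell=0}^{n-1} \frac{\beta_\ell \, \beta_{\ell-2}}{\beta_{\ell-1}^2} = \frac{\beta_{n-1}}{\beta_{n-2}}.$$
The surjections $s_t$ and $b_t$ have kernels $\Bf^{t,n-1}$ and $\Bf^{t+1,n-2}$. Thus $|\SSS| = |\Bf|^n/\beta_{n-1}$ and $|\U| = |\Bf|^n/\beta_{n-2}$, which proves (\ref{count}).

Forney's closing argument then gives a second proof in these two cases. Since $|\U| = |\Bf|\,|\partial\U|$, (\ref{count}) shows that $P^c \le |\Bf|$, with equality exactly when $\RR$ is controllable. Applied to $\RR^c$, this reads $P^c \le |\Bf^c|$. Surjectivity of the $\sigma_\ell$ gives $|\Bf^c| \le P^c$, with equality exactly when they are all isomorphisms. So both are equalities, which yields (a), (b) and (d); the criterion $P^c = |\Bf|$ for $\RR$ then becomes (c).

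\section{Conclusion}

Both halves of Forney's theorem follow from the splice formula (\ref{splice}). In a reduced realization the syndromes of splices make up the whole image of $\partial$, which gives the controllability criterion. The splices with zero syndrome supply the shorter trajectories needed for unique factorization. Neither step requires finiteness, and only part (c) requires $\RR$ to be reduced.

The independence lemma does depend on the graph being a single cycle: the summands are dropped in the order in which their zero states occur along an interval. On other graphs unique factorization can fail (see \cite[Section IV]{F15}). It would be interesting to know whether splicing can be used to measure that failure.

\end{document}
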